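\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\mbf}{\mathbf}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bSigma}{\mbf{\Sigma}}
\newcommand{\bOmega}{\mbf{\Omega}}
\newcommand{\bLambda}{\mbf{\Lambda}}

\title{\Large Counting takes extra passes:\\ Tight bounds for Krylov PCA with unknown dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krylov methods compute a $q$-dimensional principal subspace of $p$-dimensional data, to constant accuracy, with $O(q\log p)$ matrix-vector products grouped into $O(\log p)$ passes. In this paper, we ask whether both costs can be kept when $q$ has to be estimated, and we show that they cannot. Consider the Gaussian spiked covariance model with $n=4p$ observations, known noise variance, and at most $\sqrt p$ spikes, each at least a large constant times the noise variance. Suppose the data matrix is accessed only through exact products. We prove that an algorithm which uses $(q+1)\,\mathrm{polylog}(p)$ products needs $\Omega(\log p\,\log\log p)$ passes, even to estimate $q$ within a polylogarithmic factor. We then give an algorithm which finds the dimension and the subspace in $O(\log p\,\log\log p)$ passes with $O((q+1)\log p)$ products. The pass complexity keeps this order for signal-to-noise ratios as large as $\exp(\log^a p)$, $a<1/2$, for which $O(\log^{1-a}p)$ passes suffice when $q$ is known. More generally, for $W(q+1)$ products, dimension at most $Q$ and signal-to-noise ratio of order $\rho$ or more, the optimal number of passes is of order $\log p\cdot\log\bigl(1+\frac{\log Q}{\log W\log\rho}\bigr)$ in an explicit range of these parameters.
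\end{abstract}

\section{Introduction}
Principal component analysis (PCA) of a large data matrix $\mbf X\in\bR^{p\times n}$ is usually carried out through products of $\mbf X$ and $\mbf X^T$ with vectors. Such a computation has two costs. One is the total number of products. The other is the number of \emph{passes}, that is, of sequential batches of products, each of which requires reading the data once. When the dimension $q$ of the principal subspace is given, the block Krylov method keeps both small: it reaches accuracy $\eps$ with $O(qm)$ products in $O(m)$ passes, where $m=\log(p)/\sqrt\eps$~\cite{MM}.

In most applications $q$ is not given. Ubaru, Seghouane and Saad~\cite{USS} proposed a selection criterion that depends only on the leading sample eigenvalues, and used it to stop a Krylov method which grows the subspace by one direction at a time. The cost they state corresponds to $O(qm)$ products, and they conclude that estimating the dimension adds nothing to the cost of PCA. Their products, however, are made one after another, so the method takes on the order of $qm$ passes. It is natural to ask how far this can be reduced. A large block saves passes, but wastes products if $q$ turns out to be small. Can the dimension be free in both senses at once?

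\paragraph{Prior Work:}
Rank-adaptive methods usually add blocks of a fixed size until a tolerance is met~\cite{HMT,YGL,LY,SDC}, so their number of passes grows linearly with $q$. The standard remedy is to double the block size, which together with~\cite{MM} gives $O(qm)$ products and $O(m\log q)$ passes, up to the cost of controlling the failure probability. Eigenvalues can also be counted by applying a stochastic trace estimator to a polynomial filter~\cite{DPS,US}. There the degree of the filter grows with the ratio of the largest eigenvalue to the threshold. For a fixed number of spikes, an estimator based on $O(\log p)$ Lanczos steps is studied in~\cite{ADT}.

Simchowitz, El Alaoui and Recht~\cite{SER} proved that PCA needs $\Omega(q\log p)$ products in a deformed Wigner model, and they also treat batched queries for $q=1$. Further lower bounds for low rank approximation are given in~\cite{BN,Zhang}, and lower bounds on rounds of linear measurements in~\cite{KW}. In these works the rank is part of the input, so at constant accuracy they cannot give more than order $\log p$ passes. The lower bounds for rank estimation in~\cite{SWYZ,SW} concern the total number of products. We are not aware of an earlier lower bound that exceeds order $\log p$ passes at a constant gap.

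\paragraph{Contributions:}
In the Gaussian model of~\cite{USS}, with $n=4p$, $q\le\sqrt p$ and well separated spikes, we show that the optimal number of passes for a budget of $(q+1)\,\mathrm{polylog}(p)$ products is $\Theta(\log p\log\log p)$ (Corollary~\ref{cor:main}). Thus the dimension is not free, and doubling is not optimal. Theorem~\ref{thm:tight} gives the dependence on the budget, the largest possible dimension and the signal strength, up to absolute constants, in the range stated there.

The main result is the lower bound of section~\ref{sec:lower}. It holds for all adaptive randomized algorithms that access $\mbf X$ through products. We arrange the spikes in levels of decreasing strength and increasing size, and we show that each level is statistically hidden by the noise and the stronger levels together. An algorithm must therefore discover most of the levels one at a time. At constant signal strength, the $v$th weakest level takes about $\log(p)/v$ passes, and the factor $\log\log p$ is a harmonic sum. The matching algorithm, in section~\ref{sec:method}, uses no statistical assumptions and has a version that needs no spectral gap.

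Several tools come from elsewhere. The reduction of adaptive algorithms to block Krylov data is due to Chewi et al.~\cite{Chewi}; see also~\cite{BN,DEM}. We prove a version that tracks the pass in which each Krylov sequence starts. Proposition~\ref{prop:absorb} uses the integration by parts of Malliavin calculus~\cite{Nualart}, and the equation for outlying eigenvalues is standard~\cite{Paul}. The algorithm alternates deflation and trace estimation, a combination familiar from~\cite{Hutchpp}, with filters in the spirit of~\cite{DPS,US}.

\section{Preliminaries}
We first fix the notation and the model of computation.

\paragraph{Notation:}
Bold letters denote vectors and matrices, and logarithms are natural. The letters $c,C$ denote positive absolute constants, and $p$ is always larger than a suitable absolute constant. The space of real polynomials of degree at most $D$ is $\mathcal P_D$, and $\|f\|_I$ is the maximum of $|f|$ on an interval $I$. Gaussian vectors and matrices have independent standard entries unless stated otherwise.

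\paragraph{Problem Formulation:}
The matrix $\mbf X$ has $n=4p$ independent columns with law $\mathcal N(0,\bSigma)$. The eigenvalues of $\bSigma$ are $\lambda_1\ge\dots\ge\lambda_q>1$, followed by the noise variance $\sigma=1$ repeated $p-q$ times. Let $\mathcal C(Q,\rho)$ be the class of such $\bSigma$ with $q\le Q$ and all spikes at least $4\rho$. We take $Q\le\sqrt p$ and $\rho\ge16$. By interlacing and the standard bounds on extreme singular values of Gaussian matrices, the eigenvalues $\ell_1\ge\dots\ge\ell_p$ of $\mbf S_n=\frac1n\mbf X\mbf X^T$ satisfy
\begin{equation}\label{eq:gap}
\ell_q\ge3\rho,\qquad \ell_{q+1}\le3
\end{equation}
with probability $1-o(1)$, uniformly over the class. So $q$ is easy to find from the full matrix.

In a \emph{pass}, an algorithm submits finitely many vectors $\mbf v\in\bR^n$ and $\mbf u\in\bR^p$, and then receives the exact products $\mbf X\mbf v$ and $\mbf X^T\mbf u$. The vectors may depend on all earlier passes and on private randomness. There is no other access to $\mbf X$, and other computation is not charged. For an integer $W$, let $R^*(p,Q,W,\rho)$ be the least $R$ for which some algorithm does the following: for every $\bSigma\in\mathcal C(Q,\rho)$, with probability at least $2/3$, it returns $q$ after at most $R$ passes and at most $W(q+1)$ products.

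\section{Lower Bound}\label{sec:lower}
In this section, we describe the hard covariance matrices and then derive the bound. Write $N=\log p$. Fix integers $W,J$ and a number $\rho$ with
\begin{equation}\label{eq:range}
W\ge N,\qquad J\ge2,\qquad J^2\log W\le10^{-6}N,\qquad 16\le\rho\le p^{1/200}.
\end{equation}
Put $\kappa=\max\{10^4,\rho^{1/J}\}$ and $M=W^{12J}$. For $1\le i\le J$ define
\[
L_i=\rho\kappa^{J+1-i},\quad n_i=W^{11i},\quad q_i=n_1+\dots+n_i,\quad b_i=W(q_i+1),\quad
\delta_i=\Bigl\lfloor\frac{N}{100\log L_i}\Bigr\rfloor,
\]
and set $b_0=0$. \emph{Level} $i$ will consist of $n_i$ singular values in $[L_i,2L_i]$. The number $b_i$ is the budget of products when only the first $i$ levels are present. We have $\log L_1\le2J\log\kappa\le N/100$, so $\delta_1\ge1$ and $\delta_1\log\kappa\ge N/(400J)$. It follows that
\begin{equation}\label{eq:sizes}
\delta_1\le\dots\le\delta_J,\qquad b_i\le2W^{11i+1}\le M,\qquad N^{24}\le M\le p^{10^{-5}},\qquad M^{70}\le\kappa^{\delta_1}.
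\end{equation}

For $k\le p$, let $\gamma_k\in[\frac12,\frac32]$ be such that the Marchenko--Pastur law of ratio $1/4$ has mass $k/p$ above $\gamma_k^2$. Set $\gamma_k=0$ for $k>p$, and
\[
h(\ell)=\frac1n\sum_{k=1}^n\frac1{\ell-\gamma_k^2},\qquad \ell\ge8.
\]
Cut each $[L_i,2L_i]$ into $n_i$ equal cells, and list all cells from right to left as $\Delta_1,\dots,\Delta_{q_J}$. Draw independent points $x_k\in\Delta_k$ so that $t_k=-\log h(x_k^2)$ is uniform on its range, and put $\lambda_k=e^{t_k}$. Let $\bP_j$ be the law under which $\bSigma$ has the spikes $\lambda_1,\dots,\lambda_{q_j}$ and Haar distributed eigenvectors. Since $\lambda_k\ge x_k^2-9/4$, all these matrices belong to $\mathcal C(M,\rho)$.

\subsection{Derivation}
Let $\mbf s=(s_1,\dots,s_p)$ be the singular values of $\mbf X/\sqrt n$ in decreasing order. We first describe what an algorithm can learn about $\mbf s$.

Fix $1\le j<J$. To each index $a$ with $b_{i-1}<a\le b_i$, where $i\le j$, assign the \emph{depth} $d_a=(j-i+1)\delta_j$. Let $\mbf z_1,\mbf z_2,\ldots\in\bR^{b_j}$ be independent Gaussian vectors, independent of $\mbf s$. The \emph{Krylov data} are
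\[
\Gamma_j(\mbf s)=\Bigl(\sum_{k=1}^p s_k^r\,z_{ka}z_{ka'}\ :\ a,a'\le b_j,\ \ 0\le r\le d_a+d_{a'}\Bigr).
\]
These are the inner products among $b_j$ Krylov sequences, of which a few are long and most are short.

Consider an algorithm that always halts. Put $T_0=1$. For $i\ge1$, let $T_i$ be the first pass that brings the total number of products above $b_i$. If there is none, let $T_i$ be the number of passes plus one. We call $j$ \emph{early} if
\[
T_j<T_i+(j-i)\delta_j\qquad\text{for all }0\le i<j.
\]
Let $\mathcal E_j$ be the event that $j$ is early and that the algorithm either uses more than $b_j$ products or returns an estimate $\hat q$ with $\hat q+1>b_j$.

\begin{proposition}\label{prop:simulate}
There is a function $\phi_j$ with values in $[0,1]$ such that $\bP_i(\mathcal E_j)=\bE_i\,\phi_j(\Gamma_j(\mbf s))$ for every $1\le i\le J$.
\end{proposition}

The next result says that the sample spectrum looks like the one we designed. Let $I_*=[\frac12-p^{-1/2},\frac32+p^{-1/2}]$.

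\begin{proposition}\label{prop:spectrum}
Under $\bP_i$, with $q=q_i$, the following hold.
\begin{enumerate}
\item[(a)] The laws of $(s_1,\dots,s_q)$ and $(x_1,\dots,x_q)$ are within $p^{-1/4}$ in total variation.
\item[(b)] With probability at least $1-1/p$, we have $s_k\in I_*$ for all $k>q$, and $\sum_{k>q}|s_k-\gamma_k|\le p^{0.01}$.
\end{enumerate}
\end{proposition}

We now show that a group of singular values can absorb a small change of the data. Set $D=\lfloor N^2\rfloor$ and $K=N^7$, and note that $d_a+d_{a'}\le2J\delta_j\le D$. We call points $y_1,\dots,y_{\bar n}\in I$ \emph{dense} in $I$ if
\[
\|f\|_I^2\le\frac K{\bar n}\sum_{k}f(y_k)^2\qquad\text{for all }f\in\mathcal P_D.
\]
By Markov's inequality for polynomials, $|f|\ge\|f\|_I/2$ on some subinterval of relative length $1/(4D^2)$. So the points are dense if every such subinterval contains a fraction $4/K$ of them. In particular, the points $x_k$ of each level are dense in its interval.

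By a \emph{functional} we mean a linear map $\nu$ from $\mathcal P_D$ to the symmetric $B\times B$ matrices. We put $\|\nu\|_I=\sup\{\|\nu(f)\|_F:\|f\|_I\le1\}$.

\begin{proposition}\label{prop:absorb}
Let $0\le b\le B\le M$, and let $y_1,\dots,y_{\bar n}$ be dense in $I$, where $\bar n\ge\frac12N^{10}\max\{b,1\}$. Let $\nu$ be a functional. There is a coupling of two families $(\mbf z_k)$ and $(\mbf z_k')$, each consisting of $\bar n$ independent Gaussian vectors in $\bR^B$, with the following property. Put
\[
\mu(f)=\sum_kf(y_k)\mbf z_k\mbf z_k^T,\qquad \mu'(f)=\sum_kf(y_k)\mbf z'_k\mbf z_k'^T,\qquad \omega=\nu-(\mu'-\mu).
\]
Except with probability $M^7\|\nu\|_I/\sqrt{\bar n}+1/p$, we have $\|\omega\|_I\le M^7\|\nu\|_I$, and $\omega(f)_{aa'}=0$ for all $f$ whenever $\min\{a,a'\}\le b$.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:lower}. A level has too few points to take $b=B$ in Proposition~\ref{prop:absorb}, so it leaves a remainder $\omega$. This remainder involves only short Krylov sequences, and it can therefore be moved to the next weaker level by interpolation of low degree. This is the idea of the main lemma.

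\begin{lemma}\label{lem:hide}
For $1\le j<J$, the laws of $\Gamma_j(\mbf s)$ under $\bP_j$ and under $\bP_{j+1}$ are within $2/M$ in total variation.
\end{lemma}

\begin{proof}
Write $B=b_j$, $\delta=\delta_j$ and $L=L_{j+1}$.

\emph{Step 1: replacing the sample spectrum.} Let $i\in\{j,j+1\}$ and
\[
\mbf x^{(i)}=(x_1,\dots,x_{q_i},\gamma_{q_i+1},\dots,\gamma_p).
\]
Fix $\mbf s$ as in Proposition~\ref{prop:spectrum}(b). The limiting density vanishes like a square root at its edges, and at most $p^{0.51}$ indices $k>q_i$ have $|s_k-\gamma_k|>p^{-1/2}$. So each subinterval of $I_*$ of relative length $1/(4D^2)$ contains a fraction $cD^{-3}\ge4/K$ of the $s_k$ with $k>q_i$ even. These points are therefore dense in $I_*$. The same holds for the $\gamma_k$ with $k>q_i$ odd, or with all $k>q_i$, up to $k=p$.

Replacing $s_k$ by $\gamma_k$ for odd $k>q_i$ changes the data by the functional
\[
\nu(f)=\sum_{k>q_i\text{ odd}}\bigl(f(\gamma_k)-f(s_k)\bigr)\mbf z_k\mbf z_k^T .
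\]
Except with probability $1/p$, all these $\mbf z_k$ have norm at most $M$, and then $\|\nu\|_{I_*}\le2D^2M^2p^{0.01}\le p^{0.02}$. Condition on the odd vectors and apply Proposition~\ref{prop:absorb}, with $b=B$, to the even indices $k>q_i$. It shows that the replacement changes the law of the data by at most $p^{-1/4}$. We replace the even indices in the same way, and then use Proposition~\ref{prop:spectrum}(a). Hence the law of $\Gamma_j(\mbf s)$ under $\bP_i$ is within $Cp^{-1/4}$ of the law of $\Gamma_j(\mbf x^{(i)})$.

It remains to compare $\Gamma_j(\mbf x^{(j)})$ and $\Gamma_j(\mbf x^{(j+1)})$ for fixed $x_k$. Number the levels upward. For $0\le u\le j$, let $I^{(u)}=[\kappa^uL,2\kappa^uL]$, and let $\mu_u(f)=\sum f(x_k)\mbf z_k\mbf z_k^T$, where the sum is over level $j+1-u$. Let $\bar\mu_0$ be $\mu_0$ with $\gamma_k$ in place of $x_k$, and let $\mu_*(f)=\sum_{q_{j+1}<k\le p}f(\gamma_k)\mbf z_k\mbf z_k^T$. Write $\nu\sim\nu'$ if $\nu(f)_{aa'}=\nu'(f)_{aa'}$ whenever $\deg f\le d_a+d_{a'}$. We will couple the Gaussian vectors with a second family so that, with high probability,
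\begin{equation}\label{eq:goal}
\mu_0+\sum_{u=1}^j\mu_u+\mu_*\ \sim\ \bar\mu_0+\sum_{u=1}^j\mu'_u+\mu'_* .
\end{equation}
Condition on the vectors of level $j+1$, which are common to both sides. By Markov's inequality, their squared norms sum to at most $M^3$, except with probability $1/M$. We assume that this holds.

\emph{Step 2: spreading the new level over the others.} Suppose $d+1$ equally spaced nodes span an interval of length $\Lambda$, and $y$ is within $\theta\Lambda$ of every node. Then
\begin{equation}\label{eq:lagrange}
\sum_{x}\prod_{x'\ne x}\frac{|y-x'|}{|x-x'|}\le(\theta d)^d\sum_{i=0}^d\frac1{i!\,(d-i)!}\le(2e\theta)^d,
\end{equation}
where $x,x'$ run over the nodes.

Place $8\delta+1$ equally spaced nodes in $[\frac12,\frac32]$ and in each of $I^{(1)},\dots,I^{(j)}$. Let $l_x$ be the Lagrange polynomials of the whole set of nodes. There are more than $2j\delta$ nodes, so interpolation is exact for all degrees that occur in $\Gamma_j$. Let $y\in I^{(0)}$, and let $x$ be a node in $I^{(u)}$. The factor $|y-x'|/|x-x'|$ of $|l_x(y)|$ is at most
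\[
\begin{cases}
4\kappa^{-u},& x'\in[\frac12,\frac32],\\
4\kappa^{-v},& x'\in I^{(u-v)},\ 1\le v<u,\\
(1-2\kappa^{-v})^{-1},& x'\in I^{(u+v)},\ v\ge1.
\end{cases}
\]
We have $\prod_{v\ge1}(1-2\kappa^{-v})^{-1}\le2$. We bound the factors with $x'\in I^{(u)}$ by \eqref{eq:lagrange} with $\theta=2$. Since $22\cdot4^u\le\kappa^{u/2}$, this gives
\[
\sum_{x\in I^{(u)}}|l_x(y)|\le\bigl(22\cdot4^u\kappa^{-u(u+1)/2}\bigr)^{8\delta+1}\le\kappa^{-2\delta u(u+1)} .
\]
For a node $x\in[\frac12,\frac32]$, each factor from another interval is at most $1$. So by \eqref{eq:lagrange} the sum over these nodes is at most $(4eL)^{8\delta}\le L_j^{8\delta}$. Substitute $f(x_k)=\sum_xl_x(x_k)f(x)$ in $\mu_0$ and group the nodes by interval. We obtain functionals with
\begin{equation}\label{eq:alpha}
\mu_0\sim\alpha_*+\sum_{u=1}^j\alpha_u,\qquad
\|\alpha_u\|_{I^{(u)}}\le M^3\kappa^{-2\delta u(u+1)},\qquad
\|\alpha_*\|_{I_*}\le M^3L_j^{8\delta}.
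\end{equation}

\emph{Step 3: absorbing from the top down.} Set $\beta_j=0$, and treat $u=j,j-1,\dots,1$ in turn. Conditionally on everything drawn so far, apply Proposition~\ref{prop:absorb} to $\mu_u$ with
\[
\nu_u=\alpha_u+\beta_u,\qquad b=b_{j-u}.
\]
Its size condition holds by \eqref{eq:sizes}. Let $\omega_u$ be the remainder. When the coupling succeeds, the only nonzero entries of $\omega_u$ have $a,a'>b_{j-u}$, and for these $d_a+d_{a'}\le2u\delta$. Let $\Pi_uf$ interpolate $f$ at $2u\delta+1$ equally spaced nodes of $I^{(u-1)}$, or of $[\frac12,\frac32]$ if $u=1$. Define $\beta_{u-1}(f)=\omega_u(\Pi_uf)$. Then $\beta_{u-1}\sim\omega_u$.

As long as the couplings succeed, \eqref{eq:lagrange} and \eqref{eq:sizes} give, for $u\ge2$,
\[
\|\beta_{u-1}\|_{I^{(u-1)}}\le(11\kappa)^{2u\delta}M^7\|\nu_u\|_{I^{(u)}}\le\kappa^{3u\delta}\|\nu_u\|_{I^{(u)}} .
\]
Thus $\alpha_v$ is amplified by at most $\kappa^{3\delta v(v+1)/2}$ on its way down. This is less than its decay in \eqref{eq:alpha}, and so
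\[
\|\nu_u\|_{I^{(u)}}\le M^3\sum_{v\ge1}\kappa^{-\delta v(v+1)/2}\le2M^3\kappa^{-\delta}\le M^{-60}.
\]
Each coupling therefore fails with probability at most $M^{-53}+1/p$. At the last step we get $\|\beta_0\|_{I_*}\le(11L_j)^{2\delta}$.

Finally, put $\nu_*=\alpha_*+\beta_0-\bar\mu_0$. Then $\|\nu_*\|_{I_*}\le L_j^{10\delta}\le p^{0.1}$. Proposition~\ref{prop:absorb} with $b=B$ gives $\mu_*'-\mu_*=\nu_*$, except with probability $p^{-1/4}$. Adding the relations $\mu_u'-\mu_u\sim\alpha_u+\beta_u-\beta_{u-1}$ proves \eqref{eq:goal}.

At each step both new groups of vectors are Gaussian conditionally on the past. So the two sides of \eqref{eq:goal} have the laws of $\Gamma_j(\mbf x^{(j+1)})$ and $\Gamma_j(\mbf x^{(j)})$. The total error, including Step 1, is at most $1/M+JM^{-53}+Cp^{-1/4}\le2/M$.
\end{proof}

\subsection{Counting the passes}
An algorithm that may fail with constant probability can skip some levels by guessing. The definition of an early index allows us to add up the costs of the remaining levels.

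\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. Suppose that, for every $\bSigma\in\mathcal C(W^{12J},\rho)$, with probability at least $2/3$, an algorithm uses at most $R$ passes and $W(q+1)$ products, and returns $\hat q$ with $W^{-1}\le(\hat q+1)/(q+1)\le W$. Then
\[
R\ \ge\ c\,\log p\cdot\log\Bigl(1+\frac J{\log\rho}\Bigr).
\]
\end{theorem}

\begin{proof}
We may stop the algorithm after $R$ passes, so that $T_j\le R+1$ for all $j$. Let $1\le j<J$. For $j\le i<J$, the data $\Gamma_j$ are part of $\Gamma_i$, because $\delta_j\le\delta_i$. By Lemma~\ref{lem:hide} and the triangle inequality, the laws of $\Gamma_j(\mbf s)$ under $\bP_j$ and $\bP_J$ are within $2J/M$.

Under $\bP_j$, the event $\mathcal E_j$ is a failure of the algorithm. So Proposition~\ref{prop:simulate} gives $\bP_J(\mathcal E_j)\le\frac13+2J/M$. Under $\bP_J$, a successful run returns $\hat q+1\ge(q_J+1)/W>b_j$, and so it belongs to $\mathcal E_j$ if $j$ is early. Therefore
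\[
\bP_J(j\text{ is early})\le\tfrac23+2J/M\le\tfrac34 .
\]

We claim that $T_j-1$ is at least the sum of $\delta_k$ over the indices $k\le j$ that are not early. We use induction on $j$. If $j$ is early, the claim follows from $T_j\ge T_{j-1}$. Otherwise there is an $i<j$ with
\[
T_j\ge T_i+(j-i)\delta_j\ge T_i+\delta_{i+1}+\dots+\delta_j,
\]
and the claim follows from the claim for $i$.

Take expectations under $\bP_J$ with $j=J-1$. Since $v\log\kappa\le10v+\log\rho$ for $v\le J$, we get
\[
R\ge\frac14\sum_{j=1}^{J-1}\delta_j\ge\frac N{800}\sum_{v=2}^J\frac1{\log\rho+v\log\kappa}
\ge\frac N{8000}\sum_{v=2}^J\frac1{\log\rho+v}\ge cN\log\Bigl(1+\frac J{\log\rho}\Bigr).\qedhere
\]
\end{proof}

\section{Proposed Method}\label{sec:method}
We now give an algorithm that matches the lower bound. For $\ell_k>\sigma$, the criterion of~\cite{USS} with penalty $C_n$ decreases at step $k$ exactly when $\ell_k>\sigma\bigl(1+\sqrt{2C_n(p-k)/n}\bigr)$. For $k\ll p$ this is nearly a fixed threshold $\tau$. We therefore count the eigenvalues of $\mbf A=\mbf S_n/\tau$ that exceed $1$. In this section $\mbf A$ is any positive semidefinite $p\times p$ matrix, and $q$ is the number of its eigenvalues above $1$. A pass with $\mbf S_n$ takes two passes with the data.

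The algorithm maintains a block size $k$ and a level $L$, such that fewer than $k$ eigenvalues are at least $L$. A polynomial of degree
\[
r(L)=\lceil18\log p/\log L\rceil
\]
separates level $L$ from the noise. After the largest eigenvalues have been deflated, a filter of comparable degree estimates how many eigenvalues lie near $L$, and this determines the next block size. The filter is
\[
f_L(x)=2\sum_{i=r'}^{4r'}\binom{4r'}i\Bigl(\frac x{2L}\Bigr)^i\Bigl(1-\frac x{2L}\Bigr)^{4r'-i},\qquad r'=r(L/2).
\]
The block is enlarged only after we have verified that $q\ge k$. For this, $\textsc{Test}(\mbf H,k,r)$ draws a fresh Gaussian $\bOmega\in\bR^{p\times k}$ and accepts if $\bOmega^T\mbf H^{2r}(\mbf H-\mbf I)\bOmega$ is positive definite.

\begin{algorithm}[t]
\caption{$\textsc{Descend}(\mbf H,k,L,\rho)$, with an integer growth factor $w\ge10$}
\label{alg:descend}
\begin{algorithmic}
\WHILE{$L\ge\rho$}
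\IF{$\textsc{Test}(\mbf H,k,r(L))$ accepts}
\STATE {\bf 1.} Draw a Gaussian $\bOmega\in\bR^{p\times9k}$. Let $\mbf P$ be the orthogonal projector onto the range of $\mbf H^{r(L)}\bOmega$.
\STATE {\bf 2.} With $\mbf H'=(\mbf I-\mbf P)\mbf H(\mbf I-\mbf P)$ and fresh Gaussian $\mbf g_1,\dots,\mbf g_k$, compute $\hat\vartheta=\frac1k\sum_a\mbf g_a^Tf_L(\mbf H')\mbf g_a$.
\STATE {\bf 3.} Set $k\leftarrow wk+\lceil2|\hat\vartheta|\rceil$ and $L\leftarrow L/2$.
\ELSE
\STATE Set $L\leftarrow\sqrt L$.
\ENDIF
\ENDWHILE
\STATE Return $k$.
\end{algorithmic}
\end{algorithm}

\paragraph{Proposed Algorithm:}
Start with $k=200$, and multiply $k$ by $w$ as long as $\textsc{Test}(\mbf A,k,0)$ accepts. If $9k>p$ at any time, form $\mbf A$ in one pass and finish exactly. Otherwise continue in one of two ways.

\emph{With a known gap $\rho$.} Set $k\leftarrow\textsc{Descend}(\mbf A,k,p^6,\rho)$, using Algorithm~\ref{alg:descend}. Draw a Gaussian $\bOmega\in\bR^{p\times k}$ and let $r=r(\rho)$. Return the number $\hat q$ of positive eigenvalues of $\bOmega^T\mbf A^{2r}(\mbf A-\mbf I)\bOmega$, and an orthonormal basis $\mbf Y$ for the first $\hat q$ columns of $\mbf A^r\bOmega$.

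\emph{Without a gap, at accuracy $\eps$.} Set $\mbf H=\mbf A$ and $k\leftarrow\textsc{Descend}(\mbf H,k,p^6,16)$. Then repeat the following $\lceil\log_2(3/\sqrt\eps)\rceil$ times, keeping $\mbf H$ as a polynomial in $\mbf A$:
\[
\mbf H\leftarrow(2\mbf H-\mbf I)^2,\qquad k\leftarrow\textsc{Descend}(\mbf H,k,2000,16).
\]
Run the block Krylov method of~\cite{MM} on $\mbf A$ with rank $k$ and accuracy $\eps/4$. Let $\hat q$ be the number of its output vectors $\mbf y_i$ with $\|\mbf A\mbf y_i\|^2>1+\eps$. Run it again with rank $\hat q$ to obtain $\mbf Y$.

\begin{theorem}\label{thm:upper}
Let $J_q=1+\log(q+1)/\log w$. In exact arithmetic, each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] Suppose $16\le\rho\le p$ and $\mbf A$ has no eigenvalue in $(1,\rho)$. The first version returns $\hat q=q$, and the range of $\mbf Y$ is within angle $1/p$ of the leading $q$-dimensional eigenspace. It uses
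\[
O\Bigl(w(q+1)\frac{\log p}{\log\rho}\Bigr)\text{ products and }O\Bigl(\log p\cdot\log\Bigl(1+\frac{J_q}{\log\rho}\Bigr)\Bigr)\text{ passes.}
\]
\item[(b)] Let $p^{-2}\le\eps<1$ and $m=\log(p)/\sqrt\eps$. The second version returns $\hat q\le q$, and $\hat q$ is at least the number of eigenvalues above $1+\eps$. If $\mbf A_{\hat q}$ is a best rank $\hat q$ approximation, then
\[
\|\mbf A-\mbf Y\mbf Y^T\mbf A\|_\xi\le(1+\eps)\|\mbf A-\mbf A_{\hat q}\|_\xi,\qquad\xi\in\{2,F\}.
\]
It uses $O(w(q+1)m)$ products and $O(m+\log p\cdot\log(1+J_q))$ passes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. With $w=10$, part (b) keeps the order of the product count of~\cite{USS} and takes $O(m+\log p\log\log(q+3))$ passes. So for $\eps\le(\log\log p)^{-2}$, it meets both bounds of~\cite{MM}, up to constants, without knowing $q$.

\section{Analysis}
We now compare the two bounds.

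\begin{theorem}\label{thm:tight}
Let $\log^2p\le W\le p^{10^{-7}}$, $W^{24}\le Q\le\sqrt p$ and $16\le\rho\le p^{1/200}$. Suppose that
\[
\log Q\le\sqrt{\log p\,\log W}\qquad\text{or}\qquad\log\rho\le(\log p/\log W)^{1/3}.
\]
Then, with absolute constants,
\[
R^*(p,Q,W,\rho)=\Theta\Bigl(\log p\cdot\log\Bigl(1+\frac{\log Q}{\log W\,\log\rho}\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Put $x=\log Q/\log W\ge24$ and $y=\log p/\log W\ge10^7$. By \eqref{eq:gap}, Theorem~\ref{thm:upper}(a) applies to $\mbf A=\mbf S_n/3$ with probability $1-o(1)$. Take $w=\lfloor W/(C\log p)\rfloor\ge W^{1/3}$, with $C$ large enough to meet the budget. Then $J_q=O(x)$, and the upper bound follows.

For the lower bound, apply Theorem~\ref{thm:lower} with $J=\lfloor\min\{x/12,10^{-3}\sqrt y\}\rfloor\ge2$. We use $\log(1+ts)\ge t\log(1+s)$ for $0\le t\le1$. If $x\le\sqrt y$, then $J\ge x/2000$ and we are done. Otherwise $J\ge\sqrt y/2000$ and $\log\rho\le y^{1/3}$, so that
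\[
\log(1+J/\log\rho)\ge c\log(1+y)\ge c\log(1+x/\log\rho).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
Fix $0<a<1/2$ and $b>1$. If $C\log p\le W\le\log^bp$ and $16\le\rho\le\exp(\log^ap)$, then, as $p\to\infty$,
\[
R^*(p,\sqrt p,W,\rho)=\Theta(\log p\,\log\log p),
\]
with constants depending only on $a$ and $b$. The lower bound also holds for estimating $q+1$ within a factor $W$.
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper}(a) with $w=10$. For the lower bound, use Theorem~\ref{thm:lower} with $J=\lfloor10^{-3}\sqrt{N/\log W}\rfloor$. Then $W^{12J}\le\sqrt p$, and $J/\log\rho\ge N^{(1-2a)/4}$ for large $p$.
\end{proof}

When $q$ is known, the last step of the first version already gives the subspace in $O(\log p/\log\rho)$ passes. For $\rho=\exp(\log^ap)$ this is $O(\log^{1-a}p)$. By Corollary~\ref{cor:main}, an algorithm that must find $q$ within the budget gains at most a constant factor from such a strong signal.

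Multiplying the block size by about $W$ at every restart gives a bound of order $\frac{\log Q}{\log W}\cdot\frac{\log p}{\log\rho}$ passes. In the range of Theorem~\ref{thm:tight}, this bound is optimal exactly when $\log Q=O(\log W\log\rho)$. When both alternative conditions of that theorem fail, Theorems~\ref{thm:lower} and~\ref{thm:upper} still apply, but they need not match. The results are asymptotic, and we have not tried to optimize the constants.

\appendix
\section{Proofs for the lower bound}\label{app:lower}

\paragraph{Proof of Proposition~\ref{prop:simulate}.}
Under each $\bP_i$ the law of $\mbf X$ is orthogonally invariant on both sides. So we may write $\mbf X=\sqrt n\,\mbf O_1^T\mbf D\mbf O_2$, where $\mbf D\in\bR^{p\times n}$ has diagonal $\mbf s$, and $\mbf O_1,\mbf O_2$ are independent Haar matrices, independent of $\mbf s$. On $\bR^p\oplus\bR^n$ put
\[
\mbf O=\mbf O_1\oplus\mbf O_2,\qquad\widetilde{\mbf D}=\begin{pmatrix}0&\mbf D\\\mbf D^T&0\end{pmatrix}.
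\]
A query $\mbf v$ lies in one of the two summands, which we call its side. Its answer is $\sqrt n\,\mbf O^T\widetilde{\mbf D}\mbf O\mbf v$. Let $\mbf g_a=(z_{ka})_{k\le n}$.

We generate $\mbf O$ gradually. At any time it is defined on a subspace $\mathcal V$, and the image $\mathcal K$ is spanned by chains $\mbf g_a,\widetilde{\mbf D}\mbf g_a,\widetilde{\mbf D}^2\mbf g_a,\ldots$. Both spaces start at $\{0\}$. A pass is answered in two steps.
\begin{enumerate}
\item For each query $\mbf v\notin\mathcal V$ in turn, take the first unused index $a$. Place $\mbf g_a$ on the side of $\mbf v$, keeping its first $p$ coordinates if that side is $\bR^p$. Let $\mbf O$ map the normalized component of $\mbf v$ orthogonal to $\mathcal V$ to the normalized component of $\mbf g_a$ orthogonal to $\mathcal K$.
\item Extend each chain in turn by one vector. If the new vector is not in $\mathcal K$, take its normalized component orthogonal to $\mathcal K$. Give it a preimage that is uniform among the unit vectors of the same side orthogonal to $\mathcal V$.
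\end{enumerate}
Given its action on a subspace, a Haar matrix is a uniform isometry between the orthogonal complements. Each step above therefore samples from the correct conditional law, because an unused $\mbf g_a$ is independent of the past. After step 2, the space $\mathcal K$ contains $\widetilde{\mbf D}\mbf O\mbf v$ for every query $\mbf v$. So the answers are determined, and they have the correct law.

If vectors in $\mathcal K$ are stored by their coefficients in the chains, this procedure needs only the inner products of chain vectors. For $\widetilde{\mbf D}^r\mbf g_a$ and $\widetilde{\mbf D}^{r'}\mbf g_{a'}$ on different sides the inner product is zero. On the same side it is $\sum_{k\le p}s_k^{r+r'}z_{ka}z_{ka'}$, with the additional term $\sum_{k>p}z_{ka}z_{ka'}$ when $r=r'=0$ and the side is $\bR^n$. The additional terms are independent of $\Gamma_j(\mbf s)$ and can be sampled separately.

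Before pass $t$ is answered, we know which $T_i$ are at most $t$. If $t\ge T_i+(j-i)\delta_j$ for some $i<j$, we stop, since $j$ is not early. Otherwise, if $t=T_j$, then $j$ is early, and we stop because we can see whether $\mathcal E_j$ occurs. In the remaining case we answer the pass. At most $b_j$ indices have then been used. An index with $b_i<a\le b_{i+1}$ was first used in pass $T_i$ or later, so the exponents in its chain are at most
\[
t-T_i+1\le(j-i)\delta_j=d_a .
\]
Thus $\mathcal E_j$ is decided from $\Gamma_j(\mbf s)$ and independent randomness, by a rule that does not depend on the law of $\mbf s$. Averaging over that randomness gives $\phi_j$.\qed

\paragraph{Proof of Proposition~\ref{prop:spectrum}.}
Let $\mbf Z\in\bR^{p\times n}$ have independent $\mathcal N(0,1/n)$ entries and singular values $s_k^0$. We use the rigidity theorem of Pillai and Yin~\cite{PY}. It implies that, with probability at least $1-1/p$,
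\begin{equation}\label{eq:rigid}
|s_k^0-\gamma_k|\le p^{-2/3+0.005}\min\{k,p+1-k\}^{-1/3}\qquad\text{for all }k\le p.
\end{equation}
Let $\mbf U^T$ consist of the first $q$ rows of $\mbf Z$. Put $\mbf E=\mbf Z^T\mbf Z-\mbf U\mbf U^T$ and $\bLambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$. We may take the $\ell_k=s_k^2$ to be the $p$ largest eigenvalues of $\mbf E+\mbf U\bLambda\mbf U^T$. This is a positive semidefinite perturbation of $\mbf Z^T\mbf Z$ of rank $q$, so $s_k^0\le s_k\le s^0_{k-q}$ for $k>q$. With \eqref{eq:rigid}, this gives $s_k\in I_*$ and $\sum_{k>q}|s_k-\gamma_k|\le2q+Cp^{0.005}$. Part (b) follows.

For (a), interlacing shows in the same way that, with probability at least $1-1/p$, we have $\|\mbf E\|\le3$ and the eigenvalues of $\mbf E$ differ from the $\gamma_k^2$ by at most $p^{0.02}$ in total. Condition on such an $\mbf E$. The matrix $\mbf U$ is independent of it, and
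\[
\bE\sum_{r\ge0}16^{-r}\bigl\|\mbf U^T\mbf E^r\mbf U-\tfrac1n\tr(\mbf E^r)\mbf I\bigr\|_F^2\le\sum_{r\ge0}16^{-r}\,\frac{2q^29^r}n\le\frac{5q^2}n .
\]
Put $\zeta=p^{-1/3}$. Except with probability $Cq^2\zeta$, the random sum is at most $\zeta^2$. Then $\|\mbf U^T\mbf E^r\mbf U-\frac1n\sum_k\gamma_k^{2r}\mbf I\|\le2\cdot4^r\zeta$ for all $r$. Expanding $\mbf F(\ell)=\mbf U^T(\ell\mbf I-\mbf E)^{-1}\mbf U$ in powers of $1/\ell$ gives
\begin{equation}\label{eq:F}
\|\mbf F(\ell)-h(\ell)\mbf I\|\le C\zeta h(\ell),\qquad\|\mbf F'(\ell)-h'(\ell)\mbf I\|\le C\zeta|h'(\ell)|\qquad(\ell\ge8).
\end{equation}

Fix such a $\mbf Z$. The vector $\mbf t=(t_1,\dots,t_q)$ is uniform on a box $\mathcal B$. Since $|h'(\ell)|/h(\ell)\ge1/\ell$, the sides of $\mathcal B$ have length at least $1/(2M)$. By a Schur complement, the number of $\ell_k$ above $\ell\ge8$ equals the number of eigenvalues of $\bLambda^{1/2}\mbf F(\ell)\bLambda^{1/2}$ above $1$. By \eqref{eq:F}, the $k$th eigenvalue of this matrix is $\lambda_kh(\ell)(1+O(\zeta))$. Hence $\ell_q>8$, and
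\[
y_k(\mbf t):=-\log h(\ell_k)=t_k+O(\zeta),\qquad k\le q,
\]
uniformly on $\mathcal B$. The map $\mbf t\mapsto\mbf y(\mbf t)$ is Lipschitz.

For almost every $\mbf Z$, the $\ell_k$ are simple for almost every $\mbf t$. Let $\mbf v$ be a unit eigenvector for $\ell_k$, and let $\mbf w=\bLambda\mbf U^T\mbf v$. Then $\mbf v=(\ell_k\mbf I-\mbf E)^{-1}\mbf U\mbf w$, so $-\mbf w^T\mbf F'(\ell_k)\mbf w=1$. The derivatives $\partial\ell_k/\partial t_i=\lambda_i(\mbf U^T\mbf v)_i^2$ are nonnegative, and their sum over $i$ is
\[
\mbf w^T\mbf F(\ell_k)\mbf w=\frac{\mbf w^T\mbf F(\ell_k)\mbf w}{-\mbf w^T\mbf F'(\ell_k)\mbf w}=\frac{h(\ell_k)}{|h'(\ell_k)|}(1+O(\zeta)).
\]
So the Jacobian matrix of $\mbf y$ has nonnegative entries and row sums $1+O(\zeta)$. Its determinant is at most $(1+C\zeta)^q$ in absolute value.

Let $\mathcal B'$ be $\mathcal B$ with each side shortened by $C\zeta$ at both ends. For $\mbf y_0\in\mathcal B'$, the map $\mbf t\mapsto\mbf y_0+\mbf t-\mbf y(\mbf t)$ sends $\mathcal B$ to itself. By Brouwer's theorem, $\mbf y(\mathcal B)\supseteq\mathcal B'$. The area formula now gives
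\[
\Pr(\mbf y\in S)\ge(1+C\zeta)^{-q}\Pr(\mbf t\in S)\qquad\text{for all Borel }S\subseteq\mathcal B'.
\]
The laws of $\mbf y$ and $\mbf t$ are therefore within $CqM\zeta$. The same function takes $y_k$ to $s_k$ and $t_k$ to $x_k$. After averaging over $\mbf Z$, the distance in (a) is at most $CM^2\zeta\le p^{-1/4}$.\qed

\paragraph{Proof of Proposition~\ref{prop:absorb}.}
If $b=0$, take $\mbf z'=\mbf z$. We may also assume $M^7\|\nu\|_I\le\sqrt{\bar n}$, since otherwise there is nothing to prove.

Let $\mathcal H$ be the space of symmetric matrix polynomials of degree at most $D$ of the form
\[
\Phi=\begin{pmatrix}\Phi_1&\Phi_2^T\\\Phi_2&0\end{pmatrix},
\]
where $\Phi_1$ is $b\times b$. For any vector or matrix polynomial, put $\|\Phi\|^2=\frac1{\bar n}\sum_k\|\Phi(y_k)\|_F^2$. Density gives $\|\Phi(y)\|_F\le\sqrt K\|\Phi\|$ on $I$. Define a map $\mathcal Y:\bR^{\bar nB}\to\mathcal H$ and a vector $\mbf e\in\mathcal H$ by
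\[
\langle\mathcal Y(\mbf z),\Phi\rangle=\frac12\sum_k\mbf z_k^T\Phi(y_k)\mbf z_k,\qquad
\langle\mbf e,\Phi\rangle=\frac12\sum_{a,a'}\nu(\Phi_{aa'})_{aa'} .
\]
The required entries of $\omega$ vanish exactly when $\mathcal Y(\mbf z')=\mathcal Y(\mbf z)+\mbf e$. Expanding in orthonormal scalar polynomials shows that $\|\mbf e\|\le\sqrt{K(D+1)}\,\|\nu\|_I\le M\|\nu\|_I$. The derivative $\mbf G(\mbf z)$ of $\mathcal Y$ has adjoint $\mbf G(\mbf z)^T\Phi=(\Phi(y_k)\mbf z_k)_k$. So $\mbf G$ is $\sqrt K$-Lipschitz in operator norm.

\emph{The derivative is well conditioned.} Let $\mbf z_k^\circ$ consist of the first $b$ coordinates of $\mbf z_k$. For $F\in\mathcal P_D^b$ with $\|F\|=1$, the sum $\frac1{\bar n}\sum_k\langle F(y_k),\mbf z_k^\circ\rangle^2$ is a convex combination of independent $\chi_1^2$ variables, with weights at most $K/\bar n$. By Bernstein's inequality, it is within $1/4$ of $1$ except with probability $2e^{-c\bar n/K}$. A $\frac14$-net of the unit sphere has at most $9^{b(D+1)}$ points, while $\bar n/K\ge bN^3/2$. Hence, except with probability $1/(2p)$,
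\begin{equation}\label{eq:good}
\sum_k\langle F(y_k),\mbf z_k^\circ\rangle^2\ge\frac{\bar n}4\|F\|^2\quad\text{for all }F\in\mathcal P_D^b,\qquad\text{and}\qquad\|\mbf z\|\le2\sqrt{\bar nB}.
\end{equation}
On this event, we look separately at the last $B-b$ and the first $b$ coordinates of $\Phi(y_k)\mbf z_k$, and find
\[
\|\mbf G^T\Phi\|\ge\tfrac12\sqrt{\bar n}\,\|\Phi_2\|,\qquad
\|\mbf G^T\Phi\|\ge\tfrac12\sqrt{\bar n}\,\|\Phi_1\|-2\sqrt{K\bar nB}\,\|\Phi_2\| .
\]
Thus the least singular value $g(\mbf z)$ of $\mbf G(\mbf z)^T$ is at least $\sqrt{\bar n}/(13\sqrt{KB})\ge3g_0$, where $g_0=\sqrt{\bar n}/M^2$.

\emph{A flow that produces the shift.} Let $\chi$ be $0$ on $[0,1]$, $1$ on $[2,\infty)$, and linear in between. Define the vector field
\[
V(\mbf z)=\chi\bigl(g(\mbf z)/g_0\bigr)\,\mbf G(\mbf z)^+\mbf e .
\]
Then $\|V\|\le v:=M^3\|\nu\|_I/\sqrt{\bar n}\le M^{-4}$. For $\mbf G$ of full row rank,
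\[
d\mbf G^+=-\mbf G^+(d\mbf G)\mbf G^++(\mbf I-\mbf G^+\mbf G)(d\mbf G)^T(\mbf G\mbf G^T)^{-1}.
\]
It follows that $V$ is Lipschitz with constant $3\sqrt K\|\mbf e\|/g_0^2\le M^6\|\nu\|_I/\bar n$.

Let $\varphi_t$ be the flow of $V$. During $0\le t\le1$ a point moves by at most $v$, so $g$ changes by at most $\sqrt Kv\le g_0$. A trajectory that starts in \eqref{eq:good} therefore has $\chi=1$ throughout, and $\mbf z'=\varphi_1(\mbf z)$ satisfies $\mathcal Y(\mbf z')=\mathcal Y(\mbf z)+\mbf e$. Moreover
\[
\|\mu'-\mu\|_I\le v(2\|\mbf z\|+v)\le5M^{3.5}\|\nu\|_I ,
\]
which gives the bound on $\omega$.

\emph{The flow nearly preserves the Gaussian law.} Let $\psi$ be Lipschitz with $|\psi|\le1$, and put $\psi_t=\psi\circ\varphi_t$. Then $\partial_t\psi_t=\langle V,\nabla\psi_t\rangle$ almost everywhere. Gaussian integration by parts gives
\[
\frac d{dt}\bE\,\psi_t(\mbf z)=\bE\bigl[\psi_t(\mbf z)\bigl(\langle\mbf z,V\rangle-\operatorname{div}V\bigr)\bigr],
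\]
and also
\[
\bE\bigl(\langle\mbf z,V\rangle-\operatorname{div}V\bigr)^2=\bE\|V\|^2+\bE\tr\bigl((\nabla V)^2\bigr)
\le v^2+\bar nB\,\frac{M^{12}\|\nu\|_I^2}{\bar n^2}\le\frac{M^{14}\|\nu\|_I^2}{\bar n}.
\]
So the law of $\varphi_1(\mbf z)$ is within $M^7\|\nu\|_I/\sqrt{\bar n}$ of the Gaussian law in total variation. Finally, let $\mbf z'$ be an exactly Gaussian vector that is maximally coupled with $\varphi_1(\mbf z)$. The construction is measurable in $\nu$, so it can be applied conditionally.\qed

\section{Proofs for the method}\label{app:upper}
Every matrix $\mbf H$ in the algorithm is positive semidefinite and has exactly $q$ eigenvalues above $1$. Indeed, $x\mapsto(2x-1)^2$ preserves $[0,1]$ and maps $(1,\infty)$ increasingly onto itself. Write $\eta_1\ge\dots\ge\eta_p$ for the eigenvalues of $\mbf H$.

\begin{lemma}\label{lem:test}
If $\textsc{Test}(\mbf H,k,r)$ accepts, then $q\ge k$. If $\eta_k^{2r}(\eta_k-1)>9p^4$, it accepts with probability $1-O(1/p)$.
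\end{lemma}

\begin{proof}
The first claim holds because $\mbf H^{2r}(\mbf H-\mbf I)$ has $q$ positive eigenvalues. Let $\bOmega_1$ be the first $k$ rows of $\bOmega$ in the eigenbasis of $\mbf H$. With probability $1-O(1/p)$, we have $\|\bOmega\|\le3\sqrt p$ and $\sigma_{\min}(\bOmega_1)\ge p^{-3/2}$. Here we use the bound $\Pr(\sigma_{\min}(\bOmega_1)\le t/\sqrt k)\le Ct$~\cite{Edelman}. Since $x^{2r}(x-1)\ge-1$ for $x\ge0$, the tested matrix is then at least $\bigl(\eta_k^{2r}(\eta_k-1)p^{-3}-9p\bigr)\mbf I$.
\end{proof}

The invariant of the algorithm is
\begin{equation}\label{eq:invariant}
\Psi(L):=\sum_{i=1}^p\min\bigl\{1,(\eta_i/L)^{r(L)}\bigr\}<k .
\end{equation}
It implies $\eta_k<L$.

\begin{lemma}\label{lem:stage}
Suppose an iteration of Algorithm~\ref{alg:descend} starts with \eqref{eq:invariant}, $16\le L\le p^6$ and $k\ge200$. The probability that the test rejects and \eqref{eq:invariant} is lost is $O(1/p)$. Given that the test accepts, with probability at least $1-5/k$ the invariant is preserved and the new block size is at most $2wq$.
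\end{lemma}

\begin{proof}
Write $r=r(L)\ge3$. If $\eta_k\ge L^{1/4}$, then $\eta_k^{2r}(\eta_k-1)\ge p^9$, and the test rejects with probability $O(1/p)$. If $\eta_k<L^{1/4}$, then $\Psi(\sqrt L)\le k-1+p\cdot p^{-9}<k$. This proves the first claim.

Suppose the test accepts, so $q\ge k$. Let $\mbf D_2=\operatorname{diag}((\eta_i/L)^r)_{i>k}$. By \eqref{eq:invariant}, $\|\mbf D_2\|\le1$ and $\|\mbf D_2\|_F^2\le k$. In the eigenbasis of $\mbf H$, split the matrix $\bOmega$ of step 1 into its first $k$ rows $\bOmega_1$ and the rest $\bOmega_2$. The range finder bound~\cite[Theorem 9.1]{HMT} states that
\[
\|(\mbf I-\mbf P)(\mbf H/L)^r\|^2\le\|\mbf D_2\|^2+\|\mbf D_2\bOmega_2\bOmega_1^+\|^2 .
\]
We have $\bE\,\sigma_{\min}(\bOmega_1)\ge2\sqrt k$ and $\bE\|\mbf D_2\bOmega_2\|\le3\sqrt k\|\mbf D_2\|+\|\mbf D_2\|_F\le4\sqrt k$. By Gaussian concentration, except with probability $2e^{-k/2}$, the right side above is at most $26$. For a unit vector $\mbf x$ with $\mbf P\mbf x=0$, Jensen's inequality then gives $\mbf x^T\mbf H\mbf x\le\|\mbf H^r\mbf x\|^{1/r}\le2L$. So $\|\mbf H'\|\le2L$.

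Put $y=x/(2L)$, so that $f_L(x)=2\Pr[\mathrm{Bin}(4r',y)\ge r']\in[0,2]$ on $[0,2L]$. The beta integral for the binomial tail shows that $f_L(x)/y^{r'}$ is a constant multiple of $\int_0^1u^{r'-1}(1-yu)^{3r'}du$, and so is nonincreasing. Also $f_L(L/2)\ge1$, because an integer mean of a binomial law is a median. Therefore
\[
f_L(x)\ge\min\{1,(2x/L)^{r'}\}\ \text{ on }[0,2L],\qquad
f_L(x)\le2(2e/L)^{r'}\le2p^{-9}\ \text{ on }[0,1].
\]
The $i$th eigenvalue of $\mbf H'$ lies between $\eta_{i+9k}$ and $\eta_i$, where $\eta_i=0$ for $i>p$. Hence $\vartheta=\tr f_L(\mbf H')$ satisfies
\[
\Psi(L/2)\le9k+\vartheta,\qquad\vartheta\le2q+1 .
\]
The estimate $\hat\vartheta\ge0$ has mean $\vartheta$ and variance at most $4\vartheta/k$. So $|\hat\vartheta-\vartheta|\le(\vartheta+1)/2$, except with probability $4/k$. In that case $\vartheta\le2\hat\vartheta+1$ and $\hat\vartheta\le3q+2$. The new block size then exceeds $9k+\vartheta$, and it is at most $wq+6q+5\le2wq$.
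\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
There are $O(\log p)$ tests in either version. The block size grows by a factor of at least $10$ at each acceptance. So the failure probabilities in Lemmas~\ref{lem:test} and~\ref{lem:stage} add up to at most $\frac5{200}\cdot\frac{10}9+o(1)<0.03$. We exclude these failures. Then $k\le\max\{200,2wq\}$ throughout, so forming $\mbf A$ when $9k>p$ is within the budget. The initial loop takes $O(J_q)$ passes and $O(w(q+1))$ products. It ends with $\eta_k\le10p^4$, so \eqref{eq:invariant} holds for $L=p^6$.

(a) An iteration at level $L$ takes $O(\log p/\log L)$ passes, each with $O(k)$ products. A rejection halves $\log L$, so all rejecting iterations together take $O(\log p/\log\rho)$ passes. There are at most $J_q$ accepting iterations, and the $i$th from the end has $L\ge2^{i-1}\rho$. They take at most
\[
C\log p\sum_{1\le i\le J_q}\frac1{\log\rho+i}\le C\log p\cdot\log\Bigl(1+\frac{J_q}{\log\rho}\Bigr)
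\]
passes. This expression also dominates $J_q$ and $\log p/\log\rho$, up to constants. The block sizes of the accepting iterations grow geometrically, which gives the bound on the products.

On exit $\eta_k<\rho$, so $q<k$. The matrix that defines $\hat q$ has at most $q$ positive eigenvalues. By the proof of Lemma~\ref{lem:test}, applied to the first $q$ columns of $\bOmega$, it has at least $q$ with probability $1-O(1/p)$. On the same event, the tangent of the largest angle between the range of $\mbf Y$ and the leading eigenspace is at most $\rho^{-r}\cdot3\sqrt p\cdot p^{3/2}\le1/p$.

(b) The first call is covered by the count in (a) with $\rho=16$. After any call, fewer than $k$ eigenvalues of $\mbf H$ are at least $16$. The map $x\mapsto(2x-1)^2$ sends all the others below $1000$. So the new matrix has $\Psi(2000)\le k-1+p\,2^{-r(2000)}<k$, and the next call starts with \eqref{eq:invariant}.

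After $i$ substitutions, $\mbf H$ has degree $2^i$ in $\mbf A$. The corresponding call has at most seven iterations, so it takes $O(2^i\log p)$ passes. These counts add up to $O(m)$, and each pass has $O(w(q+1))$ products.

An eigenvalue $\cosh^2t$ of $\mbf A$ becomes $\cosh^2(2^it)$. At the end $2^i\ge3/\sqrt\eps$, so $\cosh^2(2^it)<16$ implies $t<0.7\sqrt\eps$ and $\cosh^2t<1+\eps$. Writing $a_1\ge\dots\ge a_p$ for the eigenvalues of $\mbf A$, we conclude that $a_k\le1+\eps$.

By~\cite[Theorem 1]{MM}, the block Krylov method with rank $k$ and accuracy $\eps'$ takes $O(\log p/\sqrt{\eps'})$ passes and $O(k\log p/\sqrt{\eps'})$ products. With probability $0.99$, it returns orthonormal vectors that give a $(1+\eps')$-optimal rank $k$ approximation in both norms and satisfy $\bigl|\|\mbf A\mbf y_i\|^2-a_i^2\bigr|\le\eps'a_{k+1}^2$. For $\eps'=\eps/4$ this error is at most $\eps$. So every $a_i>1+\eps$ is counted in $\hat q$, and no $a_i\le1$ is counted. The second run gives the bound for $\mbf Y$. The total failure probability is less than $0.1$.\qed

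\begin{thebibliography}{99}\small
\bibitem{ADT} C.~Abi Younes, X.~Ding and T.~Trogdon, \emph{A Lanczos-based algorithmic approach for spike detection in large sample covariance matrices}, arXiv:2504.03066, 2025.
\bibitem{BN} A.~Bakshi and S.~Narayanan, \emph{Krylov methods are (nearly) optimal for low-rank approximation}, arXiv:2304.03191, 2023.
\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan, \emph{Query lower bounds for log-concave sampling}, arXiv:2304.02599, 2023.
\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{DPS} E.~Di Napoli, E.~Polizzi and Y.~Saad, \emph{Efficient estimation of eigenvalue counts in an interval}, Numer. Linear Algebra Appl., 23 (2016).
\bibitem{Edelman} A.~Edelman, \emph{Eigenvalues and condition numbers of random matrices}, SIAM J. Matrix Anal. Appl., 9 (1988).
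\bibitem{HMT} N.~Halko, P.-G.~Martinsson and J.~A.~Tropp, \emph{Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011).
\bibitem{KW} P.~Kacham and D.~P.~Woodruff, \emph{Lower bounds on adaptive sensing for matrix recovery}, NeurIPS, 2023.
\bibitem{LY} Q.~Liu and Y.~Yu, \emph{Efficient adaptive randomized algorithms for fixed-threshold low-rank matrix approximation}, arXiv:2508.07553, 2025.
\bibitem{Hutchpp} R.~A.~Meyer, C.~Musco, C.~Musco and D.~P.~Woodruff, \emph{Hutch++: Optimal stochastic trace estimation}, SOSA, 2021.
\bibitem{MM} C.~Musco and C.~Musco, \emph{Randomized block Krylov methods for stronger and faster approximate singular value decomposition}, NIPS, 2015.
\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{Paul} D.~Paul, \emph{Asymptotics of sample eigenstructure for a large dimensional spiked covariance model}, Statist. Sinica, 17 (2007).
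\bibitem{PY} N.~S.~Pillai and J.~Yin, \emph{Universality of covariance matrices}, Ann. Appl. Probab., 24 (2014).
\bibitem{SER} M.~Simchowitz, A.~El Alaoui and B.~Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, STOC, 2018; arXiv:1804.01221.
\bibitem{SDC} A.~I.~Smith, E.~Do and C.~Chen, \emph{Adaptive, matrix-free low-rank approximation}, arXiv:2607.06758, 2026.
\bibitem{SWYZ} X.~Sun, D.~P.~Woodruff, G.~Yang and J.~Zhang, \emph{Querying a matrix through matrix-vector products}, arXiv:1906.05736, 2019.
\bibitem{SW} W.~Swartworth and D.~P.~Woodruff, \emph{Optimal eigenvalue approximation via sketching}, arXiv:2304.09281, 2023.
\bibitem{US} S.~Ubaru and Y.~Saad, \emph{Fast methods for estimating the numerical rank of large matrices}, ICML, 2016.
\bibitem{USS} S.~Ubaru, A.-K.~Seghouane and Y.~Saad, \emph{Find the dimension that counts: Fast dimension estimation and Krylov PCA}, arXiv:1810.03733, 2018.
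\bibitem{YGL} W.~Yu, Y.~Gu and Y.~Li, \emph{Efficient randomized algorithms for the fixed-precision low-rank matrix approximation}, arXiv:1606.09402, 2016.
\bibitem{Zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin, \emph{Matrix-vector complexity of low-rank approximation}, arXiv:2609.35840, 2026.
\end{thebibliography}

\end{document}
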